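# A Short Proof of Asymptotic Normality for Kernel Rank Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Rank Centrality estimates time-varying Bradley–Terry scores by the stationary distribution of a kernel-smoothed Markov chain. Tian, Shi, Shen and Song derived its asymptotic normality from a spectral gap, matrix concentration and a second-order expansion in the group inverse. This paper gives an elementary proof. The estimator solves a linear system whose symmetric part is diagonal plus rank one, and one variance identity then controls every random remainder. The argument also gives uniqueness and the $\ell_2$ and $\ell_\infty$ rates. With exact centering, normality holds without the bandwidth condition $nMh^7\to0$. We recover the explicit bias, correct a factor of $1/2$ in it, and show by examples that conditions used tacitly in the original proof cannot be omitted.

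## 1. Introduction

The Bradley–Terry model (Bradley and Terry, 1952) describes pairwise comparisons by one positive score per item. A convenient estimator of the scores is the stationary distribution of a random walk that moves from losers to winners (Daniels, 1969; Negahban, Oh and Shah, 2017). For scores that change over time, Bong et al. (2020) smooth the likelihood, and Karlé and Tyagi (2023) average the walk over neighboring times. Tian, Shi, Shen and Song (2023), cited below as TSSS, smooth the walk with a kernel. Their main result, Theorem 2 of that paper, is the asymptotic normality of the resulting Kernel Rank Centrality (KRC) estimator.

Existing distribution theory for spectral ranking is technically demanding. TSSS combine an eigenvector perturbation bound, a spectral gap estimate, the matrix Bernstein inequality, an approximation of the group inverse and two applications of the Hanson–Wright inequality. In the static model, Gao, Shen and Zhang (2023) and Fan et al. (2026) build on the leave-one-out analysis of Chen et al. (2019). For general comparison graphs, Yang and Ma (2026) obtain entrywise rates by a level-set argument, and Han, Luo and Xu (2026) prove normality of the maximum likelihood estimator. These static results allow sparse graphs, whereas TSSS compare every pair.

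This paper exploits that completeness. The smoothed outcomes form a tournament matrix, and a one-line quadratic form bounds the inverse of the stationarity equations. A second-moment calculation then shows that the whole random error has Euclidean norm $o_p(1/n)$, smaller than a single score. The Cauchy–Schwarz inequality therefore removes the nonlinear term, with no decoupling and no random matrix bound.

Several ingredients are borrowed. The quadratic form of a tournament matrix is a classical tool for locating its eigenvalues (see Brauer and Gentry, 1968). Rank-one corrections and perturbation identities for stationary distributions are standard (Schweitzer, 1968). Approximating an inverse through its diagonal is the strategy of Simons and Yao (1999) and of TSSS. The leading term of our expansion appears in Gao, Shen and Zhang (2023) and in TSSS. Our contribution is the short route to it.

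Sections 2 and 3 describe the model and the estimator. Section 4 states the results and compares them with the original statements. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2. Dynamic Bradley–Terry model

There are $n$ items. The pair $i<j$ is compared $M_{ij}=M_{ji}$ times, at the times $t_k\in T_{ij}$. Set $y_{ij}(t_k)=1$ if $j$ wins and $0$ otherwise, and put $y_{ji}=1-y_{ij}$.

**Assumption 1 (Model).** The comparison times are independent and uniform on $[0,1]$. Given the times, the outcomes are independent, and a comparison at time $t$ has mean
$$y^*_{ij}(t)=\frac{\pi_j(t)}{\pi_i(t)+\pi_j(t)},\qquad \pi_i(t)>0,\quad \sum_i\pi_i(t)=1 .$$

Write $M=\min_{i\ne j}M_{ij}$, and let $M_i$ be the harmonic mean of $(M_{ij})_{j\ne i}$. We fix $t\in(0,1)$ and usually omit it from the notation.

## 3. Kernel Rank Centrality

### 3.1. Method

For a kernel $K$ and a bandwidth $h$, define
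$$\hat y_{ij}=\frac{\sum_{t_k\in T_{ij}}K((t_k-t)/h)\,y_{ij}(t_k)}{\sum_{t_k\in T_{ij}}K((t_k-t)/h)} .$$
Let $\hat P$ be the stochastic matrix with off-diagonal entries $\hat y_{ij}/n$. The KRC estimator solves
$$\hat\pi^\top\hat P=\hat\pi^\top,\qquad \mathbf 1^\top\hat\pi=1. \tag{3.1}$$
If a denominator vanishes, KRC is undefined. For the analysis we then put $\hat y_{ij}=y^*_{ij}$, which changes nothing when KRC is defined.

The chain $P^*$ built in the same way from $y^*_{ij}$ has stationary vector $\pi$, by detailed balance.

### 3.2. A linear system for the ranker

Call a nonnegative matrix $W$ a *tournament matrix* if $W+W^\top=\mathbf 1\mathbf 1^\top$. With diagonal entries $1/2$, the matrices $\hat Y=(\hat y_{ij})$, $\bar Y=\mathbb E\hat Y$ and $Y^*=(y^*_{ij})$ are of this type. For any square matrix $W$, put
$$L(W)=\operatorname{diag}(W\mathbf 1)+W,\qquad\text{so that}\qquad (L(W)x)_i=\sum_jW_{ij}(x_i+x_j).$$
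If $W$ is a tournament matrix and $P$ is the chain with off-diagonal entries $W_{ij}/n$, then
$$n(I-P)^\top=\operatorname{diag}(W\mathbf 1)-W^\top=L(W)-\mathbf 1\mathbf 1^\top. \tag{3.2}$$
Hence every stationary vector $x$ with $\mathbf 1^\top x=1$ satisfies $L(W)x=\mathbf 1$. Since $L$ is linear, the stationary vectors $x,x'$ of two tournament matrices $W,W'$ satisfy
$$L(W')(x'-x)=-L(W'-W)x,\qquad L(W)(x'-x)=-L(W'-W)x'. \tag{3.3}$$
The difference $W'-W$ is skew-symmetric. For any skew-symmetric $S$,
$$u^\top L(S)x=\sum_{k<l}(u_k-u_l)(x_k+x_l)S_{kl}. \tag{3.4}$$

## 4. Learning Theory

**Assumption 2 (Scores).** At all times, $\max_i\pi_i/\min_i\pi_i\le\kappa$. The functions $y^*_{ij}$ have three continuous derivatives, bounded uniformly in $i,j,n$.

**Assumption 3 (Kernel).** $K$ is a bounded symmetric probability density with $\mu_2=\int v^2K(v)\,dv<\infty$.

These are the assumptions of TSSS, with the uniformity of the derivative bounds and the boundedness of $K$ written out. Their Appendix A.2 uses both.

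Throughout, $n\to\infty$, $Mh\to\infty$ and $h\to0$, and bounds are asserted for large $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_i$ is the $i$th basis vector. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $h$, the $M_{ij}$ or the indices.

**Lemma 1 (Uniqueness and stability).** *Let $W$ be a tournament matrix with row sums $d_i$, and let $d=\min_id_i$. Then $L(W)$ is invertible and $\|L(W)^{-1}\|\le1/d$. The $i$th row of $L(W)^{-1}$ equals $(e_i+u^{(i)})^\top/d_i$, where $\|u^{(i)}\|\le\sqrt n/d$. In particular, (3.1) always has exactly one solution.*

Let $\bar\pi$ be the stationary vector associated with $\bar Y$. Put $R=\int K^2$, and denote the deterministic remainder in the pairwise smoothing bias by
$$\rho=\max_{i\ne j}\left|\mathbb E\hat y_{ij}-y^*_{ij}-\tfrac12\mu_2h^2\ddot y^*_{ij}\right| .$$

**Theorem 1 (Rates of convergence).** *Under Assumptions 1–3, there is a constant $C$, independent of $t$, such that with probability tending to one,*
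$$\frac{\|\hat\pi-\pi\|}{\|\pi\|}\le C\left(\sqrt{\frac1{nMh}}+h^2+\rho\right),\qquad
\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le C\left(\sqrt{\frac{\log n}{nMh}}+h^2+\rho\right).$$

For the main theorem, let $A^\#$ be the group inverse of $A=I-P^*$. It is defined by $AA^\#A=A$, $A^\#AA^\#=A^\#$ and $AA^\#=A^\#A$. Set
$$\alpha_i=\frac{\sum_{j\ne i}y^*_{ij}}{\sqrt{\sum_{j\ne i}(\pi_i+\pi_j)^2\,y^*_{ij}(1-y^*_{ij})\,R/(M_{ij}h)}},\qquad
\beta_i=\frac{\mu_2}{2}\sum_{k<l}(A^\#_{li}-A^\#_{ki})\frac{\pi_k+\pi_l}{n}\,\ddot y^*_{kl}.$$

**Theorem 2 (Finite-dimensional asymptotic normality).** *Let Assumptions 1–3 hold, fix $s$, and suppose that $M_i=o(nM)$ for $i\le s$. Then*
$$\big(\alpha_i(\hat\pi_i-\bar\pi_i)\big)_{i\le s}\xrightarrow{d}N(0,I_s),\qquad
\|\bar\pi-\pi-\beta h^2\|_\infty\lesssim\frac{\rho+h^4}{n}. \tag{4.1}$$
*In particular, if $nMh^7\to0$, $M_i=O(M)$ for $i\le s$, and $\rho=O(h^3)+o((nMh)^{-1/2})$, then*
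$$\big(\alpha_i(\hat\pi_i-\pi_i-\beta_ih^2)\big)_{i\le s}\xrightarrow{d}N(0,I_s). \tag{4.2}$$

The sampling scheme enters through the following facts about the scalar kernel smoother.

**Lemma 2 (Smoothing one pair).** *Under Assumptions 1–3, the following hold uniformly in $i\neq j$.*

*(a) $\mathbb P(|\hat y_{ij}-\mathbb E\hat y_{ij}|\ge x)\le2\exp(-cM_{ij}hx^2)$ for all $x>0$, where $c>0$ depends only on $K$.*

*(b) $\sigma_{ij}^2:=\operatorname{Var}\hat y_{ij}=(1+o(1))\,y^*_{ij}(1-y^*_{ij})R/(M_{ij}h)$.*

*(c) With $\tau=\int\min(|hv|^2,|hv|^3)K(v)\,dv$ and an implied constant depending on $t$,*
$$\rho\lesssim\tau+\frac{h^2}{Mh}+e^{-cMh}.$$
*The last term can be omitted if $K$ is Gaussian or compactly supported.*

Here $\tau=o(h^2)$ by dominated convergence, and $\tau=O(h^3)$ if $\int|v|^3K<\infty$. For Gaussian or compactly supported kernels, Theorem 1 therefore gives the rates of TSSS without their condition $nMh^7\to0$. For these kernels, the condition on $\rho$ in Theorem 2 holds when $nh^3/M\to0$. For other kernels, the exponential term is $O(h^3)$ once $Mh\ge(3/c)\log(1/h)$.

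Conclusion (4.2) is Theorem 2 of TSSS. Our statement differs from the printed one in three respects, and Section 5 shows that the theorem is false if any one of them is ignored.

1. Their $\beta_i$ lacks the factor $1/2$ from Taylor's formula.
2. Their proof takes $\rho=O(h^3)$ for granted, by replacing kernel sums with integrals over the line and expanding to third order.
3. Their proof takes $M_i=O(M)$ for granted. It discards a remainder $o_p((n^3Mh)^{-1/2})$ after multiplication by $\alpha_i\asymp(n^3M_ih)^{1/2}$.

Thus (4.2) uses no condition beyond those used in the original proof. Statement (4.1) is stronger. It needs neither $nMh^7\to0$ nor a condition on $\rho$, and it shows that a deterministic centering $c_i$ is valid exactly when $\alpha_i(\bar\pi_i-c_i)\to0$.

The proofs also apply to fixed comparison times that satisfy the sum-to-integral approximations used by TSSS. Those approximations give (b) and $\rho=O(h^3)$ directly, and (a) becomes Hoeffding's inequality.

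## 5. Examples

**Example 1 (The centering).** Let $n$ be even, $\xi_i=(-1)^i$, $M_{ij}=M$ and $t=1/2$. Take
$$\pi_i(t')=\frac{1+\xi_i(t'-t)^2}{n},\qquad\text{so that}\qquad y^*_{ij}(t')=\frac12+\frac{(\xi_j-\xi_i)(t'-t)^2}{4}.$$
Let $m_2$ be the expected kernel-weighted average of $(t_k-t)^2$. Then $\bar Y$ is the Bradley–Terry matrix of the scores $\bar\pi_i=(1+\xi_im_2)/n$, and (A.6) gives $\beta_i=\mu_2\xi_i/n$. By (4.1), conclusion (4.2) holds if and only if
$$\sqrt{nMh}\,|m_2-\mu_2h^2|\to0. \tag{5.1}$$
Each of the following cases has $Mh\to\infty$ and $nMh^7\to0$. The parameter $\nu$ tends to infinity through even integers.

*(i) The factor $1/2$.* Take $K$ Gaussian, $M=n$ and $h=n^{-2/5}$. Then (4.2) holds and $\alpha_i|\beta_i|h^2\asymp1$. Hence (4.2) fails with $2\beta_i$ in place of $\beta_i$.

*(ii) Random times.* Take $K$ Gaussian and $(n,M,h)=(\nu^{10},\nu^3,\nu^{-2})$. We use the notation of Appendix A.5, where now $N=\nu$. Given $v_1=v$, the variable $V-1$ has mean $(K(v)+o(1))/N$, second moment $(R+o(1))/N$ and third absolute moment $O(N^{-3/2})$, uniformly in $v$. For $x\ge0$,
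$$x^{-1}1_{\{x\ge1/2\}}=1-(x-1)+(x-1)^2+O(|x-1|^3).$$
Therefore $\omega(v)=1+(R-K(v)+o(1))/N$. Since $\int v^2K^2=R/2$, formula (A.7) gives $m_2-h^2\sim Rh^2/(2N)$. The left side of (5.1) has order $\nu^{1/2}$.

*(iii) Kernel tails.* Take $K(v)\propto(1+|v|)^{-7/2}$ and $(n,M,h)=(\nu^2,\nu^{11},\nu^{-2})$. By (A.7) and (A.8), $\mu_2h^2-m_2\asymp h^{5/2}$. The left side of (5.1) again has order $\nu^{1/2}$.

**Example 2 (The comparison counts).** Let all scores equal $1/n$ at all times. Take $M_{12}=M$, and compare every other pair $M'$ times. If $\hat y_{kl}=1/2$ for all those other pairs, row $k\ge3$ of $L(\hat Y)\hat\pi=\mathbf 1$ gives $\hat\pi_k=1/n$. Then $\hat\pi_1+\hat\pi_2=2/n$.

For fixed $n,M,h$, the common value $\alpha_1=\alpha_2$ stays bounded as $M'\to\infty$, and $\hat\pi$ is continuous in $\hat Y$. So if $M'$ grows fast enough,
$$\alpha_1(\hat\pi_1-\pi_1)+\alpha_2(\hat\pi_2-\pi_2)\xrightarrow{p}0,$$
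which excludes the limit $N(0,I_2)$. Here $M_1=M_2\le nM$, so the condition $M_i=o(nM)$ cannot be relaxed to $O(nM)$.

## 6. Discussion

The normality of KRC rests on two facts: the deterministic bound in Lemma 1 and the estimate $\|\hat\pi-\bar\pi\|=o_p(1/n)$. Centering at $\bar\pi$ keeps the smoothing bias out of the random remainder, so no mixed bias–noise terms arise. The group inverse serves only to write $\beta$ in its original form.

The method uses the fact that every pair is compared, as in TSSS. It does not replace the sparse-graph analyses cited in Section 1.

## Appendix A: Proofs of the results in Section 4

Besides Lyapunov's central limit theorem, we use the following scalar facts (Vershynin, 2018, Sections 2.5, 2.6 and 2.8).

- *Bernstein's inequality.* If the $X_k$ are independent and centered, with $|X_k|\le b$ and total variance $w$, then $\mathbb P(\sum X_k\ge z)\le\exp\{-z^2/(2w+2bz/3)\}$ for $z>0$.
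- *Sub-Gaussian variables.* Say that $X$ has scale $\sigma$ if $\mathbb P(|X|\ge x)\le2e^{-cx^2/\sigma^2}$ for all $x>0$. Then $\mathbb EX^4\lesssim\sigma^4$, and $X-\mathbb EX$ has scale $\sigma$. A sum of independent centered variables of scales $\sigma_k$ has scale $(\sum\sigma_k^2)^{1/2}$. In these statements $c$ changes only by absolute factors.

### A.1. Proof of Lemma 1

Write $L=L(W)=D+W$ with $D=\operatorname{diag}(d_i)$, and note that $d\ge1/2$. Since $W+W^\top=\mathbf 1\mathbf 1^\top$,
$$x^\top Lx=\sum_id_ix_i^2+\tfrac12(\mathbf 1^\top x)^2\ge d\|x\|^2 .$$
Thus $\|Lx\|\ge d\|x\|$, which proves the first claim. The second follows from $DL^{-1}=I-WL^{-1}$, because each row of $W$ has norm at most $\sqrt n$. Finally, a finite chain has a stationary distribution, and by (3.2) every normalized stationary vector equals $L^{-1}\mathbf 1$. ∎

### A.2. Proof of Theorem 1

Put
$$B=\bar Y-Y^*,\qquad\Delta=\hat Y-\bar Y,\qquad\delta=\hat\pi-\bar\pi,\qquad r=L(\Delta)\bar\pi .$$
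The variables $\Delta_{kl}$, $k<l$, are independent and centered, with variances $\sigma_{kl}^2\lesssim1/(Mh)$.

All entries of $Y^*$ and $\bar Y$ are at least $1/(1+\kappa)$. By Chebyshev's inequality and a union bound, $\|\Delta\mathbf 1\|_\infty\le n/(2+2\kappa)$ with probability $1-O(1/(Mh))$. On this event the row sums of $\hat Y$ are also of order $n$. For $W=Y^*$ and $W=\bar Y$, and on this event for $W=\hat Y$, Lemma 1 gives
$$\|L(W)^{-1}z\|\lesssim\|z\|/n,\qquad\|L(W)^{-1}z\|_\infty\lesssim\|z\|_\infty/n. \tag{A.1}$$
The second bound uses $\|u^{(i)}\|_1\le\sqrt n\,\|u^{(i)}\|\lesssim1$. Also, for any matrix $S$,
$$\|L(S)x\|_\infty\le2n\max_{k,l}|S_{kl}|\,\|x\|_\infty. \tag{A.2}$$

By (3.3), $\bar\pi-\pi=-L(\bar Y)^{-1}L(B)\pi$. Since $\pi_i\asymp1/n$,
$$\|\bar\pi-\pi\|_\infty\lesssim(h^2+\rho)/n=o(1/n). \tag{A.3}$$
In particular, $\bar\pi_i\asymp1/n$. Hence $r_i=\sum_j(\bar\pi_i+\bar\pi_j)\Delta_{ij}$ has variance $O(1/(nMh))$, and $\mathbb E\|r\|^2\lesssim1/(Mh)$. Since $\delta=-L(\hat Y)^{-1}r$ by (3.3), we obtain
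$$\|\delta\|=O_p\!\left(\frac1{n\sqrt{Mh}}\right)=o_p(1/n). \tag{A.4}$$
Theorem 2 needs nothing further from this subsection.

For Theorem 1 we need bounds on $r$ with fixed constants. By Lemma 2(a), $r_i$ has scale $(nMh)^{-1/2}$. A union bound gives $\|r\|_\infty\lesssim\sqrt{\log n/(nMh)}$ with probability $1-O(1/n)$.

Next split $r_i=r_i^++r_i^-$ according to $j>i$ or $j<i$. For each sign, the variables $r_1^\pm,\dots,r_n^\pm$ are independent, with fourth moments $O((nMh)^{-2})$. Thus $\|r^\pm\|^2$ has mean $O(1/(Mh))$ and variance $O(1/(nM^2h^2))$. Chebyshev's inequality gives $\|r\|^2\lesssim1/(Mh)$ with probability $1-O(1/n)$.

Combine these bounds with (A.1), (A.3), $\|\pi\|\ge n^{-1/2}$ and $\|\pi\|_\infty\ge1/n$. None of the constants involved depends on $t$. ∎

### A.3. Expansion of the estimator

Let $\bar d_i\asymp n$ be the row sums of $\bar Y$.

**Lemma 3 (Entrywise expansion).** *If $M_i=o(nM)$, then*
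$$\bar d_i(\hat\pi_i-\bar\pi_i)=-r_i+o_p\big((nM_ih)^{-1/2}\big).$$

*Proof.* For a deterministic vector $u$, let
$$Q(u)=\sum_{k<l}(u_k-u_l)^2\sigma_{kl}^2\lesssim \frac{n\|u\|^2}{Mh}.$$
Take variances in (3.4), first with $x=\bar\pi$ and then with $x=e_1,\dots,e_n$. This gives
$$\mathbb E(u^\top r)^2\lesssim Q(u)/n^2,\qquad\mathbb E\|L(\Delta)^\top u\|^2=2Q(u).$$
By the Cauchy–Schwarz inequality and (A.4), it follows that
$$u^\top r=O_p\big(\sqrt{Q(u)}/n\big),\qquad u^\top L(\Delta)\delta=o_p\big(\sqrt{Q(u)}/n\big). \tag{A.5}$$

By (3.3), $L(\bar Y)\delta=-L(\Delta)\hat\pi=-r-L(\Delta)\delta$. Lemma 1, applied to $\bar Y$, yields
$$-\bar d_i\delta_i=(e_i+u^{(i)})^\top\big(r+L(\Delta)\delta\big),$$
where $u^{(i)}$ is deterministic and $\|u^{(i)}\|\lesssim n^{-1/2}$. Now $Q(e_i)\asymp n/(M_ih)$, whereas $Q(u^{(i)})\lesssim1/(Mh)=o(Q(e_i))$. By (A.5), each of the three terms other than $e_i^\top r$ is $o_p(\sqrt{Q(e_i)}/n)$. ∎

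### A.4. Proof of Theorem 2

*Normality.* Lemma 2(b), (A.3) and $\max_{k,l}|B_{kl}|\to0$ give
$$\operatorname{Var}r_i=(1+o(1))\,\bar d_i^2/\alpha_i^2\asymp1/(nM_ih).$$
For $i\le s$, put $Z_i=\sum_{j>s}(\bar\pi_i+\bar\pi_j)\Delta_{ij}$. These $s$ sums involve disjoint sets of pairs, so they are independent. Moreover,
$$\mathbb E(r_i-Z_i)^2\lesssim\frac{s}{n^2Mh}=o(\operatorname{Var}r_i).$$
By Lemma 2(a), the fourth-moment Lyapunov ratio of $Z_i$ is at most a constant times
$$\frac{n^{-4}\sum_{j\ne i}(M_{ij}h)^{-2}}{(nM_ih)^{-2}}\le\frac{M_i}{nM}\to0 .$$
Hence $(\alpha_iZ_i/\bar d_i)_{i\le s}\xrightarrow{d}N(0,I_s)$. Lemma 3 now gives the first part of (4.1).

*Bias.* Let $H$ be the skew-symmetric matrix with entries $\frac12\mu_2h^2\ddot y^*_{kl}$, and let $z=L(H)\pi$. By (3.4),
$$\mathbf 1^\top z=0,\qquad \beta h^2=-(A^\#)^\top z/n .$$
By (3.2), the invertible matrix $L(Y^*)$ equals $nA^\top+\mathbf 1\mathbf 1^\top$. Since $A\mathbf 1=0$, the range of $A^\top$ is exactly $\mathbf 1^\perp$, and so it contains $z$. Thus $AA^\#A=A$ implies $A^\top(A^\#)^\top z=z$. Also $A^\#\mathbf 1=(A^\#)^2A\mathbf 1=0$, so $\mathbf 1^\top\beta=0$. Therefore
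$$L(Y^*)\,\beta h^2=-L(H)\pi. \tag{A.6}$$
Subtracting this from $L(Y^*)(\bar\pi-\pi)=-L(B)\bar\pi$ gives
$$L(Y^*)(\bar\pi-\pi-\beta h^2)=-L(B-H)\bar\pi-L(H)(\bar\pi-\pi).$$
By (A.2) and (A.3), the right side has $\ell_\infty$ norm $O(\rho+h^4)$. The second part of (4.1) follows from (A.1).

Under the additional conditions of the theorem,
$$\alpha_i(\rho+h^4)/n\lesssim\sqrt{nMh}\,(\rho+h^4)\to0,$$
which proves (4.2). ∎

### A.5. Proof of Lemma 2

Fix a pair, write $p=y^*_{ij}(t)$, and let $y_k$ be the outcome at time $t_k$. Put
$$N=M_{ij}h,\quad v_k=\frac{t_k-t}{h},\quad K_k=K(v_k),\quad V=\frac1N\sum_kK_k,\quad J=\left[-\frac th,\frac{1-t}h\right].$$
Then $\mathbb EV=\int_JK=1+O(h^2)$. The $K_k$ are bounded and have second moments at most $Rh$. Hence $\mathbb E(V-\mathbb EV)^4\lesssim N^{-2}$, and Bernstein's inequality gives $\mathbb P(V<1/2)\le e^{-cN}$. Set $q=\mathbb E(K_1y_1)/\mathbb EK_1=p+O(h)$.

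*(a)* Let $0<x\le1$. The event $\hat y_{ij}\ge q+x$ implies $\sum_kK_k(y_k-q-x)\ge0$, also when $V=0$. This sum has bounded independent terms, variance at most $4RN$ and mean at most $-Nx/2$. By Bernstein's inequality, the event has probability at most $e^{-cNx^2}$. The lower tail is treated in the same way, and deviations above $1$ are impossible. Thus $\hat y_{ij}-q$ has scale $N^{-1/2}$, and centering gives (a).

*(b)* The variable $U=N^{-1}\sum_kK_k(y_k-q)=(\hat y_{ij}-q)V$ is centered, and
$$N\,\mathbb EU^2=\int_JK^2(v)\big\{p(1-p)+O(h+h|v|)\big\}\,dv=p(1-p)R+o(1).$$
Moreover,
$$\|\hat y_{ij}-q-U\|_{L^2}\le\|\hat y_{ij}-q\|_{L^4}\|1-V\|_{L^4}=o(N^{-1/2}).$$
Since $p(1-p)$ is bounded away from zero, (b) follows.

*(c)* Let $a_k=K_k/(NV)$, with $a_k=0$ if $V=0$, and put $m_\ell=\mathbb E\sum_ka_k|t_k-t|^\ell$. Reflect about $t$ every time that lies within distance $\min(t,1-t)$ of $t$. This preserves the weights and the joint law of the times, so these times contribute nothing to $\mathbb E\sum_ka_k(t_k-t)$. The remaining times satisfy $|t_k-t|\lesssim|t_k-t|^3$. Taylor's formula therefore gives
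$$\mathbb E\hat y_{ij}-p=\tfrac12\ddot y^*_{ij}\,m_2+O(m_3).$$

Let $\zeta\le e^{-cN}$ be the contribution of the event $\{V<1/2\}$ to $m_2$. By exchangeability and conditioning on $v_1$, for $\ell=2,3$,
$$m_\ell=\int_J|hv|^\ell K(v)\,\omega(v)\,dv+O(\zeta),\qquad\omega(v)=\mathbb E\big[V^{-1}1_{\{V\ge1/2\}}\mid v_1=v\big]. \tag{A.7}$$
Given $v_1$, the first two moments of $V-1$ are $O(N^{-1}+h^2)$. Since $|x^{-1}1_{\{x\ge1/2\}}-1+(x-1)|\le8(x-1)^2$ for $x\ge0$, we have, uniformly in $v$,
$$\omega(v)=1+O(N^{-1}+h^2). \tag{A.8}$$
Each of $\int_{J^c}|hv|^2K$, $\int_J|hv|^3K$ and $h^4$ is $O(\tau)$. Hence
$$|m_2-\mu_2h^2|+m_3\lesssim\tau+h^2/N+\zeta,$$
which proves the general bound.

It remains to show that $\zeta\lesssim h^2/N$ for the two special classes of kernels. If $K$ has compact support, then $\zeta\lesssim h^2e^{-cN}$. If $K$ is Gaussian, let $v_*=\min_k|v_k|$, so that $\mathbb P(v_*>x)\le e^{-Nx}$. Jensen's inequality gives
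$$\sum_ka_kv_k^2\le4\log\sum_ka_ke^{v_k^2/4}\le2v_*^2+4\sum_ke^{-v_k^2/4}.$$
The right side has $L^2$ norm $O(N)$, so the Cauchy–Schwarz inequality gives $\zeta\lesssim h^2Ne^{-cN/2}\lesssim h^2/N$. ∎
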